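\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Sharp Integrability of the Optimal Liquidation Rate\\ and Its Dependence on the Number of Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

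\begin{abstract}
In the liquidation model of Fu, Shi and Xu, with dark pools, regime switching and bounded coefficients, the optimal trading rate is square integrable. We determine how far this can be improved. If $K^2>1$ is the ratio of the upper to the lower bound on the price impact, then the rate lies in weak $L^p$ with $p=2K/(K-1)$, uniformly in the Markov chain, and an example attains this tail. Consequently, the value is H\"older continuous in the $L^1$ norm of the impact, with optimal exponent $1/K$. We then consider markets with a constant impact in each of $\ell$ regimes, no risk term and no dark pool. Over all generators, the largest $p$-th moment of the rate has exact order $\log\ell$. Slightly higher moments grow polynomially in $\ell$, and moments of order above $10p$ grow exponentially. If the chain starts from an invariant law, a moment of order strictly above $p$ is bounded independently of $\ell$.
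\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H30, 60J27, 91G80

{\bf Keywords:} Optimal liquidation, singular terminal values, regime switching, higher integrability

\section{Introduction and overview}
In the model of Fu, Shi and Xu \cite{FSX}, an investor who holds $x_0>0$ shares solves
\begin{equation}\label{cost}
\E\left[\int_0^T\Big(\eta_t^{\alpha_{t-}}\xi_t^2+\lambda_t^{\alpha_{t-}}X_t^2+\int_\cE\gamma_t^{\alpha_{t-}}(e)\beta_t(e)^2\nu(\mathrm de)\Big)\dd t\right]\rightarrow\min_{\xi,\beta}
\end{equation}
subject to
\begin{equation}\label{state}
X_t=x_0-\int_0^t\xi_s\dd s-\int_0^t\int_\cE\beta_s(e)N(\mathrm ds,\mathrm de),\qquad X_T=0.
\end{equation}
She sells on the exchange at rate $\xi$ and places orders $\beta$ in dark pools, which are filled at the points of a Poisson random measure $N$. A Markov chain $\alpha$ with $\ell$ states selects the regime. The price impact $\eta$ stays between two constants $0<\eta_\star<\eta^\star$.

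With constant impact, no risk term and no dark pool, it is optimal to sell at a constant rate \cite{AC}. When the impact is random, the investor holds back in an illiquid regime in the hope of a better one. If that regime arrives late, she must sell very fast. This paper determines how heavy the tail of the optimal rate $\hat\xi$ can be, and how many regimes it takes to make it heavy.

The literature gives two kinds of information on $\hat\xi$. The first comes from verification theorems. Those of Ankirchner et al \cite{AJK}, Kruse and Popier \cite{KP} and Graewe et al \cite{GHS} show that the optimal cost is finite, which gives $\hat\xi\in L^2$ for quadratic costs with $\eta\ge\eta_\star$. This is also the integrability obtained in \cite{FSX}, and in the multi-asset model of Fu et al \cite{FRSX}. The second comes from expansions at maturity. In a Brownian model where $\eta$ is an It\^o process with bounded coefficients, the expansion of Graewe and Popier \cite{GP} (see also \cite{AKP}) implies that $\hat\xi$ is bounded. That bound depends on the regularity of $\eta$. We know of no earlier result that identifies the best exponent under the assumption $\eta_\star\le\eta\le\eta^\star$ alone.

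We prove two results. The first, Theorem \ref{thm:tail}, covers the full model \eqref{cost}-\eqref{state} with bounded coefficients. Put
\begin{equation}\label{Kp}
K=\sqrt{\eta^\star/\eta_\star},\qquad p=\frac{2K}{K-1}.
\end{equation}
The expected time during which $\hat\xi$ exceeds a level $\Lambda$ is $O(\Lambda^{-p})$, uniformly in the number of regimes and in the generator. We construct a market in which it is exactly of this order, so that $\hat\xi\notin L^p$. As a consequence, an error of size $\varepsilon$ in the $L^1$ norm of the impact changes the value by $O(\varepsilon^{1/K})$, and this exponent is optimal.

The following picture explains \eqref{Kp}. Let $T=x_0=1$, and suppose that the impact drops from $\eta^\star$ to $\eta_\star$ at a uniformly distributed time $\sigma$. The investor holds $(1-t)^{1/K}$ shares until the drop and then sells at rate $(1-\sigma)^{1/K-1}$, which has a tail of order $\Lambda^{-p}$. This market lies outside the model, because the intensity of $\sigma$ explodes at maturity, but it guides our examples.

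The second result, Theorem \ref{thm:regimes}, measures how closely a chain with $\ell$ states can reproduce such a tail. It concerns markets with a constant impact in each regime, no risk term and no dark pool. The supremum of $\E\int_0^T\hat\xi_t^r\dd t$ over all such markets, with no restriction on the switching rates, is bounded in $\ell$ for $r<p$ and of exact order $\log\ell$ for $r=p$. It lies between two positive powers of $\ell$ for $r$ slightly above $p$, and is exponential in $\ell$ for $r>10p$. The main step is to show that a market cannot be extremal for many deadlines at once: after averaging over the deadline, a moment of order strictly above $p$ is bounded. Removing the average costs a factor $\ell$ in general, and nothing if the chain starts from an invariant law.

Several ideas come from other fields. Higher integrability for elliptic equations with measurable coefficients goes back to Meyers \cite{Meyers}. In the plane, the sharp exponent is again $2K/(K-1)$, by Astala's theorem \cite{Astala,LN}. Our example in Section \ref{sec:tail} is modelled on the staircase laminates of Faraco \cite{Faraco} and Astala et al \cite{AFS}. Our upper bound uses the function $(KP-R)R^{p-1}$. For $0\le P\le R$ this is a multiple of Burkholder's function $(|z_2|-(p-1)|z_1|)(|z_1|+|z_2|)^{p-1}$ at $z_1=(R-P)/2$, $z_2=(R+P)/2$; see \cite{Burkholder}, and \cite{AIPS} for its relation to Astala's theorem. Section \ref{sec:regimes} uses a self-improvement argument in the spirit of Gehring \cite{Gehring}, an inequality of Borwein and Erd\'elyi \cite{BE}, the matrix-forest theorem \cite{CA} and the hypercircle method of Prager and Synge \cite{PS}.

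After fixing notation, we recall the optimal strategy and derive two identities for it in Section \ref{sec:pace}. Section \ref{sec:tail} contains the sharp tail estimate, and Section \ref{sec:regimes} treats the number of regimes. An averaging estimate is proved in the appendix.

\subsection*{Notation}
{\bf Driving processes.} The Brownian motion $W$, the Poisson random measure $N$ and the chain $\alpha$ are independent. The measure $N$ has compensator $\nu(\mathrm de)\dd t$ with $\nu(\cE)<\infty$, and $\widetilde N$ is its compensated version. The chain has state space $\cM=\{1,\dots,\ell\}$ and a constant generator $Q=(q^{ij})$. We write $\E_i$ when $\alpha_0=i$.

{\bf Filtrations and strategies.} Let $\mathbb F=(\cF_t)$ and $\mathbb G=(\mathcal G_t)$ be the augmented filtrations of $(W,N,\alpha)$ and $(W,N)$. A strategy is admissible if it is $\mathbb F$-predictable, square integrable and satisfies $X_T=0$.

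{\bf Normalization.} Rescaling time, position and cost does not change $K$. We therefore take $T=x_0=1$, $\eta_\star=1/K$ and $\eta^\star=K$. We put $m=\PP\otimes\mathrm dt$ on $\Omega\times[0,1]$, write $\|\cdot\|_r$ for the norm of $L^r(m)$, and abbreviate $\eta_t=\eta_t^{\alpha_{t-}}$.

{\bf Convention.} The letter $p$ always has the meaning \eqref{Kp}, so that
\begin{equation}\label{algebra}
K(p-2)=p,\qquad 2/p=1-1/K.
\end{equation}
Positive constants $c,C$ may change between lines. They depend only on $K$, $\lambda^\star$, $\nu(\cE)$ and their subscripts. In particular, they never depend on $\ell$ or $Q$.

We work under the standing assumption of \cite{FSX}, in normalized form.
\begin{ass}\label{ass}
The coefficients $\eta^i,\lambda^i,\gamma^i$ are $\mathbb G$-predictable and bounded. For some $K>1$ and $\lambda^\star\ge0$, they satisfy $1/K\le\eta^i\le K$, $0\le\lambda^i\le\lambda^\star$ and $\gamma^i\ge0$ for all $i\in\cM$.
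\end{ass}

\section{The optimal strategy and its pace}\label{sec:pace}
The problem \eqref{cost}-\eqref{state} is associated with the system
\begin{equation}\label{BSDE}
\left\{\begin{aligned}
-\mathrm dY^i_t={}&\Big(\lambda^i_t-\frac{(Y^i_t)^2}{\eta^i_t}-\int_\cE\frac{(Y^i_t+\Psi^i_t(e))^2}{\gamma^i_t(e)+Y^i_t+\Psi^i_t(e)}\mathbf 1_{\{Y^i_t+\Psi^i_t(e)>0\}}\nu(\mathrm de)+\sum_jq^{ij}Y^j_t\Big)\dd t\\
&-(Z^i_t)^\top\mathrm dW_t-\int_\cE\Psi^i_t(e)\widetilde N(\mathrm dt,\mathrm de),\\
\lim_{t\nearrow1}Y^i_t={}&+\infty,\qquad i\in\cM.
\end{aligned}\right.
\end{equation}
Solutions are required to be square integrable, in the usual sense, on each $[0,t]$ with $t<1$. We use the following facts from \cite[Theorems 3.2, 4.1, 4.2 and Lemma 3.5]{FSX}.

\begin{theorem}[Fu, Shi and Xu]\label{thm:FSX}
Under Assumption \ref{ass}, the system \eqref{BSDE} has exactly one positive solution. With $\check c=\max\{K,\nu(\cE)\}$, it satisfies
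\begin{equation}\label{FSXbounds}
\frac1{e^{\check c(1-t)}-1}\le Y^i_t\le\frac K{1-t}+\frac{\lambda^\star}3(1-t).
\end{equation}
The value of the position $x$ at time $t$ in regime $i$ is $Y^i_tx^2$. The optimal rate and position satisfy
\[
\hat\xi_t=\frac{Y^{\alpha_{t-}}_t}{\eta_t}\hat X_t,\qquad 0\le\hat X_t\le\exp\Big(-\int_0^t\frac{Y^{\alpha_u}_u}{\eta_u}\dd u\Big),
\]
and the last inequality is an equality if $\nu=0$.
\end{theorem}

The bounds \eqref{FSXbounds} also hold a.e.\ for $Y^i_{t-}+\Psi^i_t(e)$, by the compensation formula, since this is the value of $Y^i$ after a jump with mark $e$. Define
\[
\tau_t=1-t,\qquad y_t=\tau_tY^{\alpha_t}_t,\qquad g_t=1-\frac{y_t}{\eta_t},\qquad R_t=\exp\Big(\int_0^t\frac{g_u}{\tau_u}\dd u\Big).
\]
Then $c\le y\le C$, $\hat X\le\tau R$ and $0\le\hat\xi\le CR$. We call $R$ the \emph{pace}. Without dark pools it equals $\hat X/\tau$, the constant rate that would complete the sale on time. Finally, define $\theta\in[0,1]$, $w$ and $D$ by
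\[
\frac1\eta=\frac\theta K+(1-\theta)K,\qquad w=Ky-1,\qquad D=\theta(y-1)^2+(1-\theta)w^2,
\]
so that
\begin{equation}\label{g}
g=\theta(1-y/K)-(1-\theta)w.
\end{equation}

\begin{lemma}\label{lem:dynamics}
There are a process $b$ with $|b|\le C$, which vanishes if $\lambda=0$ and $\nu=0$, and a martingale $M$ on $[0,1)$, bounded on compact subintervals, such that for all $r>0$
\begin{align}
\mathrm dy&=(-yg/\tau+b)\dd t+\mathrm dM,\label{dy}\\
\mathrm d(\tau R^r)&=R^r(rg-1)\dd t,\label{dR}\\
\mathrm d(\tau wR^r)&=R^r\big(-(p-1)D+(r-p)wg+K\tau b\big)\dd t+K\tau R^r\dd M.\label{dB}
\end{align}
Moreover, $w\ge-C\tau$, and
\begin{equation}\label{pointwise}
g\le C(|w|+D),\qquad |g-(1-1/K)\theta|+|(y-1)g|\le C\sqrt D.
\end{equation}
\end{lemma}
\begin{proof}
In It\^o's formula for $Y^{\alpha_t}_t$, the compensator of the regime switches cancels the coupling term of \eqref{BSDE}. The drift is therefore $(Y^{\alpha_t}_t)^2/\eta_t+b_t/\tau_t$, where $b/\tau$ is the $\nu$-integral in \eqref{BSDE} minus $\lambda$, both taken in the current regime. That integral lies in $[0,C/\tau]$, so $|b|\le C$. This gives \eqref{dy}. The local martingale $M$ is bounded on compact subintervals because $y$ and its drift are.

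Next apply It\^o's formula to $\tau/y=1/Y^{\alpha}$. By convexity of $z\mapsto1/z$, the process $\tau/y+\int_0^\cdot(1/\eta+\tau b/y^2)\dd u$ is a submartingale. Since $\tau/y\to0$ uniformly at maturity, we obtain $\tau/y\le K\tau+C\tau^2$. Hence $w\ge-C\tau$.

Equation \eqref{dR} follows from the definition of $R$. By the product rule, \eqref{dB} reduces to
\[
w(pg-1)-Kyg=-(p-1)D.
\]
By \eqref{g}, both sides are affine in $\theta$. For $\theta=0$ we have $g=-w$, and the left side is $-(p-1)w^2$. For $\theta=1$, the left side is
\[
-(p-1)(y^2+1)+\big(K(p-2)+p/K\big)y=-(p-1)(y-1)^2
\]
by \eqref{algebra}.

The first inequality in \eqref{pointwise} holds because $g\le\theta+|w|$ and $|w|+(y-1)^2\ge c$. For the second, \eqref{g} bounds its left side by $C(\theta|y-1|+(1-\theta)|w|)$, which is at most $C\sqrt D$.
\end{proof}

\section{The integrability result for the optimal rate}\label{sec:tail}
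\begin{theorem}\label{thm:tail}
Let $K>1$ and $p=2K/(K-1)$.
\begin{enumerate}
\item Under Assumption \ref{ass}, for all $\Lambda>0$ and a.e.\ $t<1$,
\[
m(\hat\xi>\Lambda)\le C\Lambda^{-p},\qquad \E[\hat\xi_t^{\,p}]\le\frac C{1-t}.
\]
\item There is a market satisfying Assumption \ref{ass}, with $\ell=1$, $\lambda=0$ and $\nu=0$, in which $m(\hat\xi>\Lambda)\ge c\Lambda^{-p}$ for all $\Lambda\ge1$. In particular, $\hat\xi\notin L^p(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1: The moment bound.} For a stopping time $\rho$ bounded away from $1$, put $I(\rho)=\E\int_0^\rho\tau R^p\dd u$. From \eqref{dB} with $r=p$,
\[
\E[(\tau wR^p)_\rho]+(p-1)\E\int_0^\rho R^pD\dd u\le C(1+I(\rho)).
\]
We have $|w|\le w+C\tau$. Also $\E[(\tau^2R^p)_\rho]\le1+CI(\rho)$, because $\mathrm d(\tau^2R^p)=\tau R^p(pg-2)\dd t$. Therefore
\begin{equation}\label{energy}
\E[(\tau|w|R^p)_\rho]+\E\int_0^\rho R^pD\dd u\le C(1+I(\rho)).
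\end{equation}
Using the first inequality in \eqref{pointwise}, and \eqref{energy} at deterministic times, we get
\[
\E[R_t^p]=1+p\,\E\int_0^t\frac{R^pg}{\tau}\dd u
\le1+C(1+I(t))\Big(\int_0^t\frac{\mathrm du}{\tau_u^2}+\frac1{\tau_t}\Big)\le\frac{C(1+I(t))}{\tau_t}.
\]
Thus $I'\le C(1+I)$, and Gronwall's lemma gives $I\le C$. It follows that the right side of \eqref{energy} is bounded and that
\begin{equation}\label{moment}
\E[R_t^p]\le C/\tau_t.
\end{equation}

{\bf Step 2: The tail bound.} Let $c_0=(K-1)/(p+1)$. By \eqref{dR} and \eqref{dB} with $r=p+1$, the drift of $\tau(c_0-w)R^{p+1}$ is
\[
R^{p+1}\big(K(1-y)g-c_0+(p-1)D-K\tau b\big)\le CR^{p+1}(D+\tau).
\]
Here we used $K|(1-y)g|\le C\sqrt D\le c_0+CD$. Fix $\Lambda>1$ and $t<1$. Let $\rho_\Lambda$ be the first time at which $R$ reaches $\Lambda$, and put $\rho=\rho_\Lambda\wedge t$. Since $R$ is continuous, $R\le\Lambda$ on $[0,\rho]$. Step 1 then yields
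\[
c_0\E[(\tau R^{p+1})_\rho]\le C+\Lambda\E[(\tau|w|R^p)_\rho]+C\Lambda\,\E\int_0^\rho R^p(D+\tau)\dd u\le C\Lambda.
\]
The left side is at least $c_0\Lambda^{p+1}\E[(1-\rho_\Lambda)\mathbf 1_{\{\rho_\Lambda\le t\}}]$. Letting $t\nearrow1$, we find
\[
m(R\ge\Lambda)\le\E[(1-\rho_\Lambda)^+]\le C\Lambda^{-p}.
\]
As $\hat\xi\le CR$ and $m$ is a probability measure, part 1 follows.

{\bf Step 3: The example.} For $n\ge1$ set
\[
h_n=\frac1{2n},\qquad \kappa_n=\frac1K+\Big(1-\frac1K\Big)e^{h_n}\in(1,K),\qquad \pi_n=\frac{K/\kappa_n-1}{K-1}\in(0,1).
\]
Define $0=t_0<s_1<t_1<s_2<\cdots$ by $1-s_n=e^{-h_n}(1-t_{n-1})$ and $1-t_n=e^{-h_n^2}(1-s_n)$. Then $t_n\nearrow1$. Choose an event $A_n$ of probability $\pi_n$ determined by $W_{t_n}-W_{s_n}$. Put $B_0=\Omega$ and $B_n=A_1\cap\dots\cap A_n$.

We define $\eta$ together with a candidate $y$, starting from $y_0=1$. On $(t_{n-1},t_n]$, let $\eta=y=1/K$ outside $B_{n-1}$. On $B_{n-1}$, let
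\[
\begin{cases}
\eta_t=K,\quad \dfrac1{y_t}=\dfrac1K+\Big(1-\dfrac1K\Big)\dfrac{1-t_{n-1}}{1-t},&t_{n-1}<t\le s_n,\\[3mm]
\eta_t=y_t=\dfrac1K+\Big(1-\dfrac1K\Big)\PP(A_n\mid\mathcal G_t),&s_n<t\le t_n.
\end{cases}
\]
Both formulas give $y=1/\kappa_n$ at $s_n$. At $t_n$, we have $y=1$ on $B_n$ and $y=1/K$ elsewhere. Hence $y$ is continuous, with values in $[1/K,1]$.

Put $Y=y/\tau$. Where $\eta=K$, we have $\mathrm d(1/Y)=-\mathrm dt/K$. Elsewhere $\eta=y$, and $y$ has no drift. In both cases $Y$ has drift $Y^2/\eta$, so it is the positive solution of \eqref{BSDE}.

On $B_{n-1}$, the product $yR$ is constant during $[t_{n-1},s_n]$, so $R$ increases by the factor $\kappa_n$. At all other times $g=0$. Put
\[
\Lambda_n=\kappa_1\cdots\kappa_n,\qquad m_n=\PP(B_n)(1-t_n).
\]
On $B_n\times[t_n,1)$, a set of measure $m_n$, we have $\hat\xi=yR/\eta\ge K^{-2}\Lambda_n$. By \eqref{algebra}, $\log\kappa_n=2h_n/p+O(h_n^2)$ and $\log\pi_n=-h_n+O(h_n^2)$. Since $\sum h_n^2<\infty$, it follows that
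\begin{equation}\label{mn}
c\le m_n\Lambda_n^p\le C.
\end{equation}
Finally, $\Lambda_n\to\infty$ and $\Lambda_{n+1}\le K\Lambda_n$. This proves part 2.
\end{proof}

\begin{corollary}\label{cor:stability}
Let two markets satisfy Assumption \ref{ass} and differ only in their impacts $\eta$ and $\tilde\eta$. Their optimal costs satisfy
\[
|V-\tilde V|\le C\|\eta-\tilde\eta\|_1^{1/K}.
\]
The exponent $1/K$ cannot be increased, even for $\ell=1$, $\lambda=0$ and $\nu=0$.
\end{corollary}
\begin{proof}
Let $\varepsilon=\|\eta-\tilde\eta\|_1>0$. Using the optimal strategy of the first market in the second one gives, for every $\Lambda>0$,
\[
\tilde V-V\le\int|\tilde\eta-\eta|\hat\xi^2\dd m\le\varepsilon\Lambda^2+C\Lambda^{2-p}.
\]
Take $\Lambda=\varepsilon^{-1/p}$, and then exchange the two markets.

For sharpness, let $\eta$ be the example above. Let $\tilde\eta$ equal $\eta$ up to $t_n$ and $1/K$ afterwards, so that $\|\eta-\tilde\eta\|_1\le Km_n$. In the second market, follow $\hat\xi$ up to $t_n$ and then sell at a constant rate. With \eqref{mn}, this shows
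\[
V-\tilde V\ge\E\big[(y_{t_n}-1/K)\tau_{t_n}R_{t_n}^2\big]=(1-1/K)m_n\Lambda_n^2\ge c\,m_n^{1/K}.\qedhere
\]
\end{proof}

\section{The dependence on the number of regimes}\label{sec:regimes}
The example in Theorem \ref{thm:tail} draws its randomness from $W$. We now ask what regime switching can produce by itself.

\begin{definition}
A market is \emph{homogeneous} if $\lambda=0$, $\nu=0$ and each $\eta^i$ is a constant in $[1/K,K]$. For $r\ge1$, let $\Gamma_r(\ell)$ be the supremum of $\E_i\int_0^1\hat\xi_t^r\dd t$ over all homogeneous markets with $\ell$ regimes and all initial regimes $i$. The generator is arbitrary.
\end{definition}

\begin{theorem}\label{thm:regimes}
Let $K>1$ and $p=2K/(K-1)$. There is an exponent $\bar p=\bar p(K)$, with $\bar p>p$ and $\bar p\ge3$, such that the following hold for all $\ell\ge2$.
\begin{enumerate}
\item If $1\le r<p$, then $1\le\Gamma_r(\ell)\le C_r$.
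\item At the critical exponent, $c\log\ell\le\Gamma_p(\ell)\le C\log\ell$.
\item If $p<r\le\bar p$, then $c_r\ell^{(r-p)/(4p)}\le\Gamma_r(\ell)\le C\ell$.
\item For every $r\ge1$, we have $c_r2^{(r/p-10)\ell}\le\Gamma_r(\ell)\le e^{C_r\ell}$.
\item In any homogeneous market whose initial regime is drawn from an invariant law of $Q$, we have $\E\int_0^1\hat\xi_t^{\,\bar p}\dd t\le C$.
\end{enumerate}
The markets used for the lower bounds in parts 2--4 have only the two impact values $K$ and $1/K$.
\end{theorem}

Note that $p\to2$ as $K\to\infty$, whereas part 5 gives a third moment for every $K$.

To prove Theorem \ref{thm:regimes}, we vary the deadline. Fix a homogeneous market, and let $U_i(S)$ be the cost of selling one share by the deadline $S>0$, starting in regime $i$. By a time change, this problem is equivalent to the one with deadline $1$ and generator $SQ$. The system \eqref{BSDE} becomes
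\begin{equation}\label{ODE}
U_i'=-U_i^2/\eta^i+(QU)_i,\qquad U_i(0+)=+\infty.
\end{equation}
Every admissible strategy has $\int_0^S\xi^2\dd t\ge1/S$, and the chain stays in $i$ until $S$ with probability $e^{q^{ii}S}$. Together with the constant rate strategy, this gives
\begin{equation}\label{Ubounds}
\max\big\{1/K,\ \eta^ie^{q^{ii}S}\big\}\le SU_i(S)\le\frac1S\,\E_i\int_0^S\eta_t\dd t\le K.
\end{equation}

We write $y^S,g^S,w^S,D^S,R^S$ for the processes of Section \ref{sec:pace} with $\tau_t=S-t$ and $Y^i_t=U_i(S-t)$, and drop the superscript when $S=1$. Thus $R^S_t=S\hat X^S_t/(S-t)$. Lemma \ref{lem:dynamics} holds with $b=0$, and \eqref{moment} reads $\E[(R^S_t)^p]\le CS/(S-t)$. The process $\theta$ does not depend on $S$.

From \eqref{Ubounds} and \eqref{g} we get $0\le w^S\le K^2$ and $-K^2\le g^S\le(1-K^{-2})\theta$. In particular,
\begin{equation}\label{timeshift}
\Big|\log\frac{R^S_t}{R^S_u}\Big|\le K^2\log\frac{S-u}{S-t},\qquad u\le t<S.
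\end{equation}
We also get $g^S_t\le(S-t)\max_i|q^{ii}|$, so $R^S\le\exp(S\max_i|q^{ii}|)$. This last bound depends on $Q$ and serves only to ensure finiteness. For $S=1$ we have $\hat\xi=yR/\eta\le K^2R$.

The next lemma is the hypercircle estimate \cite{PS} applied to the martingale optimality criterion of \cite{AJK}.
\begin{lemma}\label{lem:hyper}
In a homogeneous market, every admissible $\xi$ and every bounded martingale $P$ satisfy $\|\xi-\hat\xi\|_2\le K\|\eta\xi-P\|_2$.
\end{lemma}
\begin{proof}
Every bounded martingale $P$ is orthogonal to $\xi-\hat\xi$ in $L^2(m)$, because
\[
\E\int_0^1P_t(\xi_t-\hat\xi_t)\dd t=\E\Big[P_{1-}\int_0^1(\xi_t-\hat\xi_t)\dd t\Big]=0.
\]
By \eqref{dy}, $\eta\hat\xi=yR$ is also a bounded martingale. Hence $\int\eta(\xi-\hat\xi)^2\dd m=\int(\eta\xi-P)(\xi-\hat\xi)\dd m$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{The upper bounds}
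We first show that nearby deadlines lead to comparable paces.
\begin{lemma}\label{lem:distortion}
For $0\le u<S\le S'$,
\[
\Big|\log\frac{R^S_u}{R^{S'}_u}\Big|\le C\Big(\frac{S'-S}{S-u}\Big)^{1/K}.
\]
\end{lemma}
\begin{proof}
We claim that, for $s,h>0$,
\begin{equation}\label{holder}
0\le U_i(s)-U_i(s+h)\le Ch^{1/K}s^{-1-1/K}.
\end{equation}
A later deadline cannot raise the cost, and for $h\ge s$ the upper bound follows from \eqref{Ubounds}. For $h<s$, follow the optimal strategy for the deadline $s+h$ until time $s-h$, and sell the remainder at a constant rate on $[s-h,s]$. By \eqref{moment},
\[
U_i(s)-U_i(s+h)\le\frac Kh\,\E_i\big[(\hat X^{s+h}_{s-h})^2\big]\le\frac Ch\Big(\frac hs\Big)^{2-2/p}.
\]
This is \eqref{holder}, by \eqref{algebra}. The function $s\mapsto1/s$ satisfies \eqref{holder} as well. Since
\[
\log R^S_u=\int_0^u\Big(\frac1{S-t}-\frac{U_{\alpha_t}(S-t)}{\eta_t}\Big)\dd t,
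\]
the lemma follows by integrating \eqref{holder}, with $h=S'-S$, over $s\ge S-u$.
\end{proof}

\begin{proposition}\label{prop:average}
Put $\Phi^r_i(S)=\E_i\int_0^S(R^S_t)^r\dd t$. There is $\bar p=\bar p(K)$, with $\bar p>p$ and $\bar p\ge3$, such that in every homogeneous market
\[
\int_1^3\Phi^{\bar p}_i(S)\dd S\le C,\qquad i\in\cM.
\]
\end{proposition}
\begin{proof}
We prove the bound for some exponent $r=p+\mu$ with $0<\mu\le1$, and separately for the exponent $3$. Then $\bar p$ is the larger of the two. All constants below are uniform in $\mu$.

{\bf Step 1: Two integral inequalities.} Let $\Delta=\{(t,S):0\le t<S\le3\}$. For a set $A$ of pairs $(t,S)$, write
\[
\av F_A=\E_i\iint_A(R^S_t)^rF^S_t\dd t\dd S,\qquad \av F=\av F_\Delta.
\]
Since $R^S$ is bounded, $\av1$ is finite, and the boundary terms of \eqref{dR} and \eqref{dB} vanish at $t=S$. Integrating these two identities over $\Delta$ gives
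\begin{equation}\label{two}
\av1\le C+C\av\theta,\qquad \av D\le C+C\mu\av1.
\end{equation}

{\bf Step 2: An estimate across deadlines.} For $u\ge0$, $h>0$ and $0<\delta\le1$, define
\begin{align*}
A&=\{(t,S):u\le t<u+h,\ 2h\le S-t<4h\},\\
A^\delta&=\{(t,S):u\le t,\ t+\delta h\le S\le u+2h\}.
\end{align*}
The area of $A^\delta$ lies between $h^2/2$ and $2h^2$. Let $\delta<1$. For $u+\delta h\le S\le u+2h$, equation \eqref{dy} gives
\[
\E\Big[\int_u^{S-\delta h}\frac{y^S_tg^S_t}{S-t}\dd t\,\Big|\,\cF_u\Big]=\E\big[y^S_u-y^S_{S-\delta h}\mid\cF_u\big]\le K.
\]
By \eqref{pointwise}, $(1-1/K)\theta\le y^Sg^S+C(\delta+D^S/\delta)$. Integrating over $S$, and using $S-t\ge\delta h$ in the error terms, we obtain
\[
\E\Big[\iint_{A^\delta}\frac{\theta_t}{S-t}\dd t\dd S\,\Big|\,\cF_u\Big]\le Ch+\frac C{\delta^2h}\E\Big[\iint_{A^\delta}D^S_t\dd t\dd S\,\Big|\,\cF_u\Big].
\]
The set $A^\delta$ contains all pairs with $u\le t<u+h$ and $\delta h\le S-t\le h$. Because $\theta$ does not depend on $S$, the double integral on the left is at least $\log(1/\delta)\int_u^{u+h}\theta_t\dd t$. Consequently,
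\begin{equation}\label{local}
\log(1/\delta)\,\E\Big[\iint_A\theta_t\dd t\dd S\,\Big|\,\cF_u\Big]\le Ch^2+C_\delta\,\E\Big[\iint_{A^\delta}D^S_t\dd t\dd S\,\Big|\,\cF_u\Big].
\end{equation}

{\bf Step 3: Summation.} By \eqref{timeshift} and Lemma \ref{lem:distortion}, the ratio $R^S_t/R^{u+h}_u$ lies in $[c,C]$ on $A\cup A^1$, and in $[c_\delta,C_\delta]$ on $A^\delta$. Multiply \eqref{local} by the $\cF_u$-measurable variable $(R^{u+h}_u)^r$ and take expectations. This yields
\[
\log(1/\delta)\av\theta_A\le C\av1_{A^1}+C_\delta\av D_{A^\delta}.
\]
Now sum over $h\in\{1,\frac12,\frac14,\dots\}$ and $u\in\{0,h,2h,\dots\}$ with $u+2h\le3$. The corresponding sets $A$ cover $\Delta$, and the sets $A^\delta$ lie in $\Delta$. If $(t,S)\in A^\delta$, then $\delta h\le S-t\le2h$ and $t-2h\le u\le t$. Each point therefore belongs to at most $3(2+\log_2(1/\delta))$ of the sets $A^\delta$, and to at most six of the sets $A^1$. Hence
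\[
\av\theta\le\frac C{\log(1/\delta)}\av1+C_\delta\av D.
\]
Combined with \eqref{two}, this gives
\[
\av1\le C_\delta+\Big(\frac C{\log(1/\delta)}+C_\delta\mu\Big)\av1.
\]
Choose first $\delta$ and then $\mu$, depending only on $K$, so that the bracket is at most $1/2$. As $\av1$ is finite, we conclude that $\av1\le C$.

{\bf Step 4: The third moment.} Split the position into one part sold optimally on $[0,S]$ and one part sold at a constant rate on $[S,S+h]$. Optimizing the split gives $1/U_i(S+h)\ge1/U_i(S)+h/K$. Thus
\[
-U_i'(S)\ge U_i(S)^2/K\ge c/S^2.
\]
Differentiating \eqref{ODE} shows that $U'_{\alpha_t}(S-t)(\hat X^S_t)^2$ is a martingale on $[0,S)$. Therefore $\E_i[(R^S_t)^2]\le-CS^2U_i'(S)$. We also have $R^S_t\le(S/(S-t))^{1-K^{-2}}$, which is integrable in $t$. It follows that $\Phi^3_i(S)\le-CU_i'(S)$ on $[1,3]$. The integral of the right side is at most $CU_i(1)\le C$.
\end{proof}

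For high moments, we count the time scales on which the chain can change the pace. Let $G_s=(I-sQ)^{-1}$, which is a stochastic matrix, and let $\|\cdot\|$ denote the maximum norm and its operator norm. The proof of the next proposition is in the appendix.

\begin{proposition}\label{prop:quiet}
In a homogeneous market, if $\|G_1-G_1^2\|\le\varepsilon$ for some $\varepsilon>0$, then $\E_i[(R_{1/2}-1)^2]\le C\varepsilon^{1/3}$ for all $i\in\cM$.
\end{proposition}

\begin{lemma}\label{lem:scales}
For $\varepsilon>0$, at most $C_\varepsilon\ell$ of the numbers $s\in\{1,\frac12,\frac14,\dots\}$ satisfy $\|G_s-G_s^2\|>\varepsilon$.
\end{lemma}
\begin{proof}
By the matrix-forest theorem \cite{CA}, the adjugate of $I-sQ$ equals $\sum_{k=0}^{\ell-1}s^kF_k$, where the matrices $F_k$ have nonnegative entries. Since $(I-sQ)\mathbf1=\mathbf1$, every row of $F_k$ sums to the coefficient $d_k$ of $s^k$ in $\det(I-sQ)$. Discard the indices with $d_k=0$. Then $G_s$ is the mixture of the stochastic matrices $F_k/d_k$ with weights $\omega_k=d_ks^k/\sum_jd_js^j$.

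We have $s\,\partial_sG_s=G_s^2-G_s$ and $s\,\partial_s\omega_k=\omega_k(k-\sum_jj\omega_j)$. Thus, for any $k_0$,
\[
\|G_s-G_s^2\|\le2\sum_k\omega_k|k-k_0|.
\]
The piecewise linear function $z\mapsto\max_k(\log d_k+kz)$ has at most $\ell-1$ corners. Suppose that $\log s$ has distance more than $L\ge1$ from each corner, and let $k_0$ be the slope there. Evaluating at $z=\log s\pm L$ gives $\omega_k\le e^{-L|k-k_0|}$, so $\|G_s-G_s^2\|\le Ce^{-L}$. Choose $L$ with $Ce^{-L}\le\varepsilon$. Each corner then excludes at most $2L/\log2+1$ dyadic values of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes}: upper bounds]
{\bf Parts 1, 2, 3 and 5.} Part 1 follows from Theorem \ref{thm:tail}, and from Jensen's inequality for the bound $\Gamma_r\ge1$. Write $\Phi=\Phi^{\bar p}$ and $f_i(t)=(e^{tQ}\Phi(1))_i$. The Markov property at time $t$ and \eqref{timeshift} give $\Phi_i(1+t)\ge cf_i(t)\ge0$ for $0\le t\le2$. By Proposition \ref{prop:average},
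\begin{equation}\label{faverage}
\int_0^2f_i(t)\dd t\le C.
\end{equation}
If $\pi$ is invariant, then $\sum_i\pi_if_i(t)=\sum_i\pi_i\Phi_i(1)$ for all $t$. Part 5 follows.

To remove the average, we use the following inequality of Borwein and Erd\'elyi \cite{BE}. If $f$ belongs to a translation invariant space of continuous complex functions on $\mathbb R$ of dimension $d$, then
\[
\sup_{[\delta,2-\delta]}|f|\le\frac{4d}\delta\int_0^2|f(t)|\dd t,\qquad 0<\delta<1.
\]
The span of $f_1,\dots,f_\ell$ is such a space, so \eqref{faverage} gives $f_i(1)\le C\ell$. For the deadline $2$, the pace is at most $2$ on $[0,1]$. Hence $\Phi_i(2)\le2^{\bar p}(1+f_i(1))\le C\ell$. As $Q$ is arbitrary, a time change gives $\Gamma_{\bar p}(\ell)\le C\ell$, which implies the upper bound in part 3. Together with Theorem \ref{thm:tail}, it also gives
\[
m(\hat\xi>\Lambda)\le C\min\{\Lambda^{-p},\ \ell\Lambda^{-\bar p}\}.
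\]
Integrate against $\Lambda^{p-1}\dd\Lambda$ over $[1,\infty)$, splitting at $\ell^{1/(\bar p-p)}$. This proves $\Gamma_p(\ell)\le C\log\ell$.

{\bf Part 4.} Since $R_{1/2}\le2$, Proposition \ref{prop:quiet} provides $\varepsilon=\varepsilon(K,r)>0$ such that $\|G_1-G_1^2\|\le\varepsilon$ implies $\max_i\E_i[R_{1/2}^r]\le3/2$. Let $B\le C_r\ell$ be the number of exceptional scales in Lemma \ref{lem:scales} for this $\varepsilon$.

On each interval $[1-s,1-s/2]$ the pace at most doubles. If $s$ is a dyadic scale that is not exceptional, the Markov property and a time change give $\E[R^r_{1-s/2}\mid\cF_{1-s}]\le\frac32R^r_{1-s}$. Therefore $\E[R^r_{1-2^{-n}}]\le2^{rB}(3/2)^n$, and
\[
\E\int_0^1R_t^r\dd t\le\sum_{n\ge0}2^{-n-1}\,2^{r(B+1)}(3/2)^n\le e^{C_r\ell}.\qedhere
\]
\end{proof}

\subsection{The lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:regimes}: lower bounds]
Let $n=\ell-1$. Since $\Gamma_r\ge1$, we may assume that $n$ is large. Both markets below have $n$ regimes with impact $K$ and one absorbing regime with impact $1/K$.

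{\bf Step 1: A chain that imitates a uniform switching time.} Label the illiquid regimes $0,\dots,n-1$ and start in $0$. Regime $j$ is left at rate $n$. The chain is then absorbed with probability $1/(n-j)$, and moves to $j+1$ otherwise.

To realize this chain, let $n\zeta_t$ be a Poisson process of rate $n$, and let $\Upsilon$ be an independent uniform variable on $(0,1)$. The absorption time is $\sigma=\inf\{t:\zeta_t\ge\Upsilon\}$, and $\alpha_t=n\zeta_t$ before $\sigma$. Given $\cF_t$, the variable $\Upsilon$ is uniform on $(\zeta_t,1)$ if $t<\sigma$, and on $(\zeta_\sigma-1/n,\zeta_\sigma]$ if $t\ge\sigma$.

Put $\delta=n^{-1/8}\le1/4$ and
\[
\psi(u)=\max\{1-u,\delta\}^{1/K-1},\qquad
\phi(u)=\begin{cases}\psi(u)/K,&u<1-\delta,\\ \psi(u),&u\ge1-\delta.\end{cases}
\]
Then $\int_u^1\phi=(1-u)\psi(u)$ on $[0,1]$, and $\psi$ has Lipschitz constant at most $\delta^{-2}$. Define
\[
\xi_t=\phi(t)\mathbf1_{\{t\le\sigma\}}+\psi(\sigma)\mathbf1_{\{t>\sigma\}},\qquad P_t=\E[\phi(\Upsilon)\mid\cF_t].
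\]
The integral identity shows that $\xi$ is admissible and that $P_t=\psi(\zeta_t)$ for $t<\sigma$.

{\bf Step 2: $\xi$ is close to $\hat\xi$.} By Kolmogorov's inequality, the event $\Omega_0=\{\sup_{t\le1}|\zeta_t-t|\le\delta^3\}$ has probability at least $1-\delta^2$. Suppose that $\Omega_0$ occurs and $t\wedge\sigma<1-2\delta$. If $t<\sigma$, then $\eta_t\xi_t-P_t=\psi(t)-\psi(\zeta_t)$. If $t>\sigma$, then $\eta_t\xi_t=\psi(\sigma)/K$, while $P_t$ is an average of $\psi/K$ over points within $2\delta^3$ of $\sigma$. In both cases $|\eta_t\xi_t-P_t|\le2\delta$.

On $\Omega_0$, the inequality $\sigma\ge1-2\delta$ forces $\Upsilon\ge1-3\delta$. The remaining pairs $(\omega,t)$ therefore have measure at most $\delta^2+3\delta\cdot2\delta$. On them, $|\eta\xi-P|\le K\delta^{1/K-1}$. Lemma \ref{lem:hyper} now gives
\begin{equation}\label{close}
\|\xi-\hat\xi\|_2^2\le C\delta^{2/K}.
\end{equation}

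{\bf Step 3: Parts 2 and 3.} Let $\delta\le s\le1/4$. The event $\Omega_0\cap\{2s\le1-\Upsilon\le3s\}$ has probability at least $s/2$. On this event $|\sigma-\Upsilon|\le\delta^3$, so $s\le1-\sigma\le4s$. It follows that $m(\xi\ge(4s)^{-2/p})\ge s^2/2$. In other words, $m(\xi\ge2\Lambda)\ge c\Lambda^{-p}$ for $1\le\Lambda\le c\delta^{-2/p}$. In this range, \eqref{close}, Chebyshev's inequality and \eqref{algebra} give
\[
m(\hat\xi\ge\Lambda)\ge c\Lambda^{-p}-C\delta^{2/K}\Lambda^{-2}=\big(c-C(\delta^2\Lambda^p)^{1/K}\big)\Lambda^{-p}.
\]
After decreasing $c$, we obtain
\[
m(\hat\xi\ge\Lambda)\ge c\Lambda^{-p},\qquad 1\le\Lambda\le c\,n^{1/(4p)}.
\]
Integration against $\Lambda^{r-1}\dd\Lambda$ yields the lower bounds in parts 2 and 3.

{\bf Step 4: Part 4.} Now label the illiquid regimes $1,\dots,n$ and the absorbing one $n+1$. Start in $1$, and let $k$ jump to $k+1$ at rate $2^{k+2}$. Consider the event that, for each $k\le n$, the time left at the $k$-th jump lies in $[2^{-k},\frac32 2^{-k}]$. Given the earlier jumps, the $k$-th requirement asks a standard exponential variable to fall in a subinterval of $[0,8]$ of length $2$. Since $e^{-6}-e^{-8}>2^{-9}$, the event has probability at least $2^{-9n}$.

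On this event $\tau\ge2^{-k}$ throughout the stay in regime $k$, whereas the mean time to absorption from $k$ is at most $2^{-k-1}$. By \eqref{Ubounds}, $y\le(K+1/K)/2$. Hence, until absorption,
\[
g\ge(1-K^{-2})/2\ge1/p.
\]
At absorption the pace is thus at least $(\frac23 2^n)^{1/p}$. From then on $\hat\xi=R$ is constant, for a time of at least $2^{-n}$. Therefore $\Gamma_r(\ell)\ge c_r2^{-10n}2^{nr/p}$.
\end{proof}

\section{Conclusion}
Under the assumptions of \cite{FSX}, square integrability of the optimal rate improves to weak $L^{2K/(K-1)}$, and this tail bound is attained. In homogeneous markets with $\ell$ regimes, the largest critical moment has order $\log\ell$, and a start from an invariant law gives a uniform bound at a strictly higher exponent. We have not determined the best exponent under an invariant law. Nor have we located the passage from polynomial to exponential growth in $\ell$, which Theorem \ref{thm:regimes} confines to the range between $\bar p$ and $10p$.

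\appendix
\section{Proof of Proposition \ref{prop:quiet}}
Put $G=G_1$ and $\delta=\varepsilon^{1/3}$. As $R_{1/2}\le2$, we may assume $\delta\le1/4$. Let $a=(1/\eta^i)_{i\in\cM}$ and $v=G^2a$, so that $1/K\le v\le K$. We regard vectors as functions on $\cM$ and use the identity $QG=G-I$.

{\bf The time average of $a-v$ is small.} Let $f=a-v$ and $\varphi=Gf=(G-G^3)a$. Then $\|\varphi\|\le2K\varepsilon$ and $f=\varphi-Q\varphi$. By Dynkin's formula, $|\E[\int_u^tf(\alpha_s)\dd s\mid\cF_u]|\le C\varepsilon$ for $u\le t\le1$. Hence, for $\delta\le t\le1$,
\begin{equation}\label{A1}
\E_i\Big[\Big(\int_\delta^tf(\alpha_s)\dd s\Big)^2\Big]=2\E_i\int_\delta^tf(\alpha_u)\,\E\Big[\int_u^tf(\alpha_s)\dd s\,\Big|\,\cF_u\Big]\dd u\le C\varepsilon.
\end{equation}

{\bf The process $v(\alpha)$ is almost constant after time $\delta$.} We have $\|Qv\|=\|(G^2-G)a\|\le K\varepsilon$. The martingale $L_t=v(\alpha_t)-\int_0^tQv(\alpha_s)\dd s$ therefore differs from $v(\alpha_t)$ by at most $K\varepsilon t$. The function $z(t)=\E_i[L_t^2]$ is nondecreasing, and $|z(t)-(e^{tQ}v^2)_i|\le C\varepsilon(1+t)^2$. Since $G^2-G=\int_0^\infty(t-1)e^{-t}e^{tQ}\dd t$, integration by parts gives
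\[
\int_0^\infty te^{-t}\dd z(t)=\int_0^\infty(t-1)e^{-t}z(t)\dd t\le\big((G^2-G)v^2\big)_i+C\varepsilon\le C\varepsilon.
\]
Thus $z(1)-z(\delta)\le C\varepsilon/\delta=C\delta^2$. With $H=v(\alpha_\delta)$, it follows that $\E_i[(v(\alpha_t)-H)^2]\le C\delta^2$ on $[\delta,1]$. Combining this with \eqref{A1}, we get
\begin{equation}\label{A2}
\E_i\Big[\Big(\frac1H\int_\delta^ta(\alpha_s)\dd s-t\Big)^2\Big]\le C\delta^2,\qquad\delta\le t\le1.
\end{equation}

{\bf Comparison with the optimal strategy.} Let $\xi=0$ on $[0,\delta]$, $\xi=1/(\eta H)$ on $(\delta,1-\delta]$, and $\xi=X_{1-\delta}/\delta$ afterwards. This strategy is admissible. By \eqref{A2},
\[
\E_i[X_{1-\delta}^2]+\E_i[(X_{1/2}-1/2)^2]\le C\delta^2.
\]
The bounded martingale $P_t=\E[1/H\mid\cF_t]$ equals $\eta\xi$ on $(\delta,1-\delta]$, so $\|\eta\xi-P\|_2^2\le C\delta$. Lemma \ref{lem:hyper} gives $\E_i[(\hat X_{1/2}-X_{1/2})^2]\le C\delta$. Since $R_{1/2}=2\hat X_{1/2}$, the proposition follows.\qed

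\end{document}
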